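# Learning in Monotone Games without a Common Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a strongly convex function converges linearly when its coordinates are updated asynchronously, provided each is updated at least once every $B$ rounds. In strongly monotone games, the known guarantees need something more, such as diagonal dominance, stable update frequencies, or coordination between the players. We remove these requirements. We give an uncoupled learning rule whose last iterate converges linearly in every Lipschitz, strongly monotone game under every such schedule, with constraints and delayed feedback. No player observes the global time. For condition number $\kappa\ge B$, the time constant is $\kappa^{O(\log^2B)}$, independently of the dimension and the number of players. We also prove that the squared logarithm is unavoidable for linear rules: any linear time-invariant rule shared by the players, with arbitrary memory, has time constant $\kappa^{\Omega(\log^2B)}$.

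## 1 Introduction

Monotone games (Rosen, 1965) are a standard model of multi-agent learning. They include convex minimization and convex-concave zero-sum games. If the game is strongly monotone and all players move in every round, optimistic gradient play converges in $O(\kappa\log(1/\varepsilon))$ rounds (Mokhtari et al., 2020). Independent agents, however, seldom move in lockstep. The classical model for this situation is *partial asynchronism* (Tsitsiklis et al., 1986; Bertsekas and Tsitsiklis, 1989). Each agent updates at least once every $B$ rounds, its information is at most $B$ rounds old, and the schedule is otherwise arbitrary.

In minimization this causes little harm, because all agents decrease the same objective. The usual descent argument gives a linear rate with time constant $\kappa\cdot\mathrm{poly}(B)$. In games, the schedule can supply energy to the dynamics. Consider small-step gradient play on $\min_x\max_y xy$ with update frequencies $v_1(t),v_2(t)$:
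$$\dot x=-v_1y,\qquad \dot y=v_2x,\qquad \tfrac{d}{dt}(x^2+y^2)=2(v_2-v_1)xy .$$
A scheduler that favors one player or the other according to the sign of $xy$ drives the trajectory outward. Smaller steps only slow this down. The players could compensate if they knew the elapsed time, but a player who only counts its own updates cannot measure its speed. This leads to the following questions:

*Can uncoupled players without a common clock converge linearly in every strongly monotone game? If so, what does asynchrony cost?*

### 1.1 Summary of Contributions and Limitations

**Contributions on Convergence.** We answer the first question positively (Theorem 4.1). Each player takes gradient steps from a weighted combination of moving averages of its own past actions. The time constant is $(\kappa\log 2B)^{O(\log^2 2B)}$, which is polynomial in $\kappa$ for each fixed $B$. To our knowledge, this is the first linear rate in this model that assumes only strong monotonicity and Lipschitz continuity. It also gives a polynomial last-iterate guarantee in merely monotone games (Corollary 4.2).

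**Contributions on Lower Bounds.** We answer the second question for linear rules. This class contains gradient play, optimism, positive and negative momentum, and our own rule. For $\kappa\ge B$ and large $B$, the best time constant in the class is $\kappa^{\Theta(\log^2B)}$ (Theorem 5.1). In particular, no such rule is polynomial in $\kappa$ and $B$ jointly.

**Limitations.** The rule uses exact gradients and bounds on the game constants and on $B$. The lower bound uses games with many players, all following the same linear rule. We do not prove it for nonlinear, time-varying or player-specific rules. Absolute constants are not optimized.

### 1.2 Related Works

**Asynchronous Iterations.** Chazan and Miranker (1969) characterized the linear iterations that converge under arbitrary asynchrony by contraction in a weighted maximum norm. Conditions of this type underlie the asynchronous equilibrium algorithms of Li and Başar (1987) and Scutari et al. (2014). The latter treat general monotone games through an outer proximal loop, which the players must coordinate. For minimization, partial asynchronism alone permits linear convergence (Tseng, 1991).

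**Learning with Irregular Updates.** Other guarantees restrict the schedule or give the agents more information. Borkar (1998) balances local clocks through vanishing step sizes. Peng et al. (2016) use random activations, and Zhou et al. (2018) reweight randomly lost feedback. Song and Diakonikolas (2023) use a cyclic order. Combettes and Eckstein (2018) allow deterministic schedules and delays, but use a global coordination step.

**Anchoring and Frequency-Domain Analysis.** Attraction to a moving average appears in Zhang et al. (2020) and Zheng et al. (2024), and is related to negative momentum (Gidel et al., 2019). Anchors with geometric weights appear in recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024). Summing inequalities over pairs of times is the multiplier method of Zames and Falb (1968), used for games by Zhang et al. (2021). The two logarithmic estimates behind Theorem 3.1 are analogues of those in substructuring theory (Bramble et al., 1986). Lower bounds for synchronous linear methods were developed by Arjevani et al. (2016) and Azizian et al. (2020).

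## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\Pi_Z$ for projection onto $Z$. For a sequence on a finite interval of rounds, $\|w\|^2=\sum_t|w_t|^2$. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $B\ge2$ is an integer and $\Lambda=\log(2B)$.

**Monotone Games.** Player $i$ chooses $z_i$ in a nonempty closed convex set $Z_i\subseteq\mathbb R^{d_i}$ and has loss $f_i(z)$. Let $Z=\prod_iZ_i$ and $F=(\nabla_{z_i}f_i)_i$. We assume that for all $z,z'\in Z$,
$$\langle F(z)-F(z'),z-z'\rangle\ge\mu|z-z'|^2,\qquad |F(z)-F(z')|\le L|z-z'|, \tag{1}$$
where $\mu>0$, and we set $\kappa=L/\mu$. The unique Nash equilibrium $z^*$ solves the variational inequality (VI) $\langle F(z^*),z-z^*\rangle\ge0$ for all $z\in Z$.

We use one standard sensitivity bound. Adding a constant vector $b$ to a $\sigma$-strongly monotone operator moves the solution of its VI by at most $|b|/\sigma$. This follows by adding the two variational inequalities.

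**Schedules.** In each round $t=0,1,\dots$, a *$B$-schedule* activates a set of players. Each player is active at least once in any $B$ consecutive rounds. An active player receives $F_i(z_{t-r})$ for some delay $0\le r\le B$ and updates its action. Inactive players do nothing. We put $z_t=z_0$ for $t<0$, and write $D_t$ for the projection onto the coordinates of the active players.

A player sees only its own sequence of feedback vectors. It sees neither the round number nor the delay. Our upper bounds hold for each realized schedule, so the scheduler may be adaptive.

**Linear Rules.** Without constraints, a *linear rule* is a real sequence $\gamma_1,\gamma_2,\dots$. After receiving $g^{(0)},\dots,g^{(r-1)}$, a player plays
$$z_i^{(r)}=z_i^{(0)}-\sum_{j=1}^r\gamma_j\,g^{(r-j)}. \tag{2}$$
The coefficients may depend on $\mu,L,B$. Gradient play has $\gamma_j=\eta$. Optimistic play changes $\gamma_1$ to $2\eta$. Heavy-ball momentum with parameter $\rho$ has $\gamma_j=\eta(1-\rho^j)/(1-\rho)$.

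## 3 Averaging on Private Clocks

Our basic operation is a moving average that each player updates only when it is active:
$$a_{t+1}=a_t+h^{-1}D_t(w_t-a_t), \tag{3}$$
where $h\ge1$ is an integer. In the norm $\|\cdot\|$, this operation can amplify a signal by a factor of order $\sqrt B$, since a player may absorb a short pulse quickly and then hold it for a long time. We use a norm in which the amplification is much smaller.

Let $W=Bh$ and $\mathcal I=\{0,\dots,N-1\}$ with $N\ge W$. For an interval $I\subseteq\mathcal I$, define
$$\mathcal E_I(w)=\sum_{s,t\in I}\frac{|w_s-w_t|^2}{(h+|s-t|)^2},\qquad \mathcal N(w)^2=\mathcal E_{\mathcal I}(w)+\frac{\|w\|^2}{W}.$$
This is a discrete $H^{1/2}$ norm in time.

**Theorem 3.1.** *There is an absolute constant $C_1\ge1$ such that, for every $B$-schedule, the recursion (3) satisfies*
$$\mathcal N(a)\le C_1\Lambda\,\big(\mathcal N(w)+|a_0|\big).$$

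The square $\mathcal N^2$ is additive over players, so each clock can be treated separately. Also, a $q$-Lipschitz map fixing the origin increases $\mathcal N$ by a factor of at most $q$. From now on we fix
$$q=\frac1{6C_1\Lambda}.$$
Asynchronous averaging then tracks the fixed point of any slowly changing Euclidean $q$-contraction.

**Proposition 3.2.** *Let $\Phi_t:Z\to Z$ be $q$-Lipschitz maps with fixed points $y_t$, and suppose $\sup_{a\in Z}|\Phi_{t+1}(a)-\Phi_t(a)|\le\nu_t$. Let $a_t\in Z$ satisfy*
$$a_{t+1}=a_t+h^{-1}D_t\big(\Phi_t(a_t)+d_t-a_t\big).$$
*Then, on $\mathcal I$,*
$$\|a-y\|\le\Gamma\big(\sqrt h\,|a_0-y_0|+\|d\|+h\|\nu\|\big),$$
*where $\Gamma=C_2B^{3/2}$ and $C_2\ge1$ is absolute.*

Both proofs are in Appendix A.

## 4 Linear Convergence

Proposition 3.2 needs a strong contraction, which an ill-conditioned game does not provide. We therefore ask:

*Can a monotone game be reduced to strong contractions without synchronized phases?*

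### 4.1 Multiscale Anchored Play

Set
$$\eta=\frac qL,\qquad m=1+\Big\lceil \frac1q\log\frac{\kappa}{q^2}\Big\rceil,\qquad Q=\lceil256\Gamma^2\rceil,\qquad h_j=Q^{j+1}.$$
Let $\pi_j=q(1-q)^{j-1}$ for $1\le j<m$ and $\pi_m=(1-q)^{m-1}$. These weights sum to one.

Player $i$ stores anchors $a_i^1,\dots,a_i^m$, all initialized at its first action. On receiving feedback $g$, it makes the simultaneous updates
$$\begin{aligned}
z_i&\leftarrow z_i+h_0^{-1}\Big(\Pi_{Z_i}\Big[\sum_{j=1}^m\pi_ja_i^j-\eta g\Big]-z_i\Big),\\
a_i^j&\leftarrow a_i^j+h_j^{-1}(z_i-a_i^j),\qquad j=1,\dots,m.
\end{aligned}\tag{4}$$
Without constraints, (4) is a linear rule in the sense of (2).

### 4.2 Convergence under Every Schedule

**Theorem 4.1.** *For every game satisfying (1), every $z_0\in Z$ and every $B$-schedule, rule (4) satisfies*
$$|z_t-z^*|\le T e^{-t/T}|z_0-z^*|\quad\text{for all }t\ge0,\qquad T=(2\kappa\Lambda)^{C\Lambda^2}.$$

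The two factors of $\Lambda$ in the exponent have different sources. Each anchor carries only a fraction $q\asymp1/\Lambda$ of the remaining regularization, so about $\Lambda\log\kappa$ anchors are needed. Consecutive anchors have time scales separated by $Q=e^{O(\Lambda)}$. The proof is in Appendix B.

**Corollary 4.2.** *Let $F$ be monotone and $L$-Lipschitz, with $|F|\le G$ on a set $Z$ of diameter $D$. Given $\varepsilon>0$, put $\mu=\varepsilon/(2D^2)$. Let each player add $\mu(z_i-z_{i,0})$ to its feedback and run (4) with constants $\mu$ and $L+\mu$. Let $T$ be as in Theorem 4.1 with $\kappa=1+2LD^2/\varepsilon$. Then*
$$\max_{y\in Z}\langle F(z_t),z_t-y\rangle\le\varepsilon\qquad\text{for all } t\ge T\log\frac{2TD(G+LD)}{\varepsilon}.$$

The left side bounds the sum of the players' gains from unilateral deviations. The corollary covers zero-sum matrix games and zero-sum polymatrix games.

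## 5 Lower Bound for Linear Rules

The exponent in Theorem 4.1 comes from a particular construction, which raises another question:

*Could a different use of memory make the exponent independent of $B$?*

Say that a linear rule *has time constant $T$* if $|z_t-z^*|=O(e^{-t/T})$ whenever all players use it from the origin. We require this for every unconstrained game with scalar actions and affine $F$ satisfying (1), and every $B$-schedule without delays. The hidden constant may depend on the game and the schedule.

**Theorem 5.1.** *There are absolute constants $c,B_0>0$ such that, for $\kappa\ge B\ge B_0$, every linear rule with time constant $T$ satisfies*
$$T\ge\kappa^{c\log^2B}.$$
*Together with Theorem 4.1, this shows that the best time constant of a linear rule in this range is $\kappa^{\Theta(\log^2B)}$.*

The proof studies a player's response to a constant force. After normalization, this response must grow to about $\kappa$. We show that if a smoothed version of it grows too quickly, by a factor $1+C/\log B$ over a factor $B^{1/4}$ in time, then players who update in staggered bursts become unstable in some monotone game. The details are in Appendix C.

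## 6 Conclusions

Strong monotonicity suffices for uncoupled linear convergence under partial asynchronism, even when no player can measure time. For linear rules, the cost is an exponent of order $\log^2B$ on the condition number, whereas in minimization the exponent stays bounded. It remains open whether nonlinear or time-varying rules can be polynomial in $\kappa$ and $B$ jointly.

## References

- Allen-Zhu, Z. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Arjevani, Y., Shalev-Shwartz, S., and Shamir, O. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.
- Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., and Gidel, G. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.
- Bertsekas, D. and Tsitsiklis, J. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.
- Borkar, V. Asynchronous stochastic approximations. *SIAM J. Control Optim.*, 1998.
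- Bramble, J., Pasciak, J., and Schatz, A. The construction of preconditioners for elliptic problems by substructuring, I. *Math. Comp.*, 1986.
- Chazan, D. and Miranker, W. Chaotic relaxation. *Linear Algebra Appl.*, 1969.
- Chen, L. and Luo, L. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.
- Combettes, P. and Eckstein, J. Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. *Math. Program.*, 2018.
- Datko, R. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 1972.
- Gidel, G., et al. Negative momentum for improved game dynamics. *AISTATS*, 2019.
- Li, S. and Başar, T. Distributed algorithms for the computation of noncooperative equilibria. *Automatica*, 1987.
- Mokhtari, A., Ozdaglar, A., and Pattathil, S. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems. *AISTATS*, 2020.
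- Peng, Z., Xu, Y., Yan, M., and Yin, W. ARock: an algorithmic framework for asynchronous parallel coordinate updates. *SIAM J. Sci. Comput.*, 2016.
- Rosen, J. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 1965.
- Scutari, G., Facchinei, F., Pang, J.-S., and Palomar, D. Real and complex monotone communication games. *IEEE Trans. Inf. Theory*, 2014.
- Song, C. and Diakonikolas, J. Cyclic coordinate dual averaging with extrapolation. *SIAM J. Optim.*, 2023.
- Tseng, P. On the rate of convergence of a partially asynchronous gradient projection algorithm. *SIAM J. Optim.*, 1991.
- Tsitsiklis, J., Bertsekas, D., and Athans, M. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Trans. Autom. Control*, 1986.
- Zames, G. and Falb, P. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.
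- Zhang, G., Bao, X., Lessard, L., and Grosse, R. A unified analysis of first-order methods for smooth games via integral quadratic constraints. *JMLR*, 2021.
- Zhang, J., Xiao, P., Sun, R., and Luo, Z.-Q. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.
- Zheng, T., Loizou, N., You, P., and Mallada, E. Dissipative gradient descent ascent method: a control theory inspired algorithm for min-max optimization. 2024.
- Zhou, Z., Mertikopoulos, P., Athey, S., Bambos, N., Glynn, P., and Ye, Y. Learning in games with lossy feedback. *NeurIPS*, 2018.

## A Additional Materials for Section 3

### A.1 Proof of Theorem 3.1

The proof has two steps.

- Step 1: Sampling a signal on about $h$ rounds costs a factor $\sqrt\Lambda$ (Lemma A.1).
- Step 2: Holding the sampled values costs another factor $\sqrt\Lambda$.

Write $m_I$ for the mean of $w$ on an interval $I$.

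**Lemma A.1.** *Let $h\le|I|\le4W$. For every $E\subseteq I$ with $|E|\le2h$,*
$$\frac1h\sum_{t\in E}|w_t-m_I|^2\le C\Lambda\,\mathcal E_I(w).$$
*Moreover, $|m_J-m_I|^2\le C\Lambda\,\mathcal E_I(w)$ for every interval $J\subseteq I$ with $|J|\ge h$.*

*Proof.* Bisect $I$ repeatedly, as evenly as possible, until all pieces have length in $[h,2h)$. The resulting tree has depth at most $C\Lambda$. If $J$ has children $J',J''$, then
$$|m_{J'}-m_J|^2\le\frac1{|J'||J''|}\sum_{J'\times J''}|w_s-w_t|^2\le C\sum_{J'\times J''}\frac{|w_s-w_t|^2}{(h+|s-t|)^2}.$$
The sets $J'\times J''$ are disjoint for different $J$. Cauchy–Schwarz along a branch therefore gives $|m_J-m_I|^2\le C\Lambda\mathcal E_I(w)$ for every leaf $J$.

On a leaf, $\sum_{t\in J}|w_t-m_J|^2\le Ch\,\mathcal E_J(w)$, and the leaf energies sum to at most $\mathcal E_I(w)$. This proves the first claim. For the second, apply the first to both $I$ and $J$ with the same set of $h$ points. ∎

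*Proof of Theorem 3.1.* By additivity of $\mathcal N^2$, it suffices to treat one player. Cut $\mathcal I$ after every $h$-th activation, and merge any remainder into the last piece. This gives consecutive intervals $I_1,I_2,\dots$, each with between $h$ and $2h-1$ activations and with length in $[h,2W)$.

Write $m_k=m_{I_k}$. Put $X_k^2=\Lambda\mathcal E_{I_{k-1}\cup I_k}(w)$, with $I_0=\emptyset$. Then $\sum_kX_k^2\le2\Lambda\mathcal N(w)^2$. Lemma A.1 gives $|m_k-m_{k-1}|\le CX_k$ for $k\ge2$. Comparing $m_1$ with the mean over the first $\min(N,2W)$ rounds gives $|m_1|^2\le C\Lambda\mathcal N(w)^2$.

Let $\delta_k=|a_t-m_k|$ at the first round $t$ of $I_k$. After $r$ activations in $I_k$, recursion (3) and Lemma A.1 give
$$|a-m_k|\le(1-1/h)^r\delta_k+\frac1h\sum_{t\in I_k\text{ active}}|w_t-m_k|\le(1-1/h)^r\delta_k+CX_k .$$
Hence $\delta_{k+1}\le e^{-1}\delta_k+C(X_k+X_{k+1})$. With $Y_k=\delta_k+X_k$, we obtain
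$$\sum_kY_k^2\le C\Lambda\big(\mathcal N(w)^2+|a_0|^2\big). \tag{5}$$
The difference $u=a-w$ also satisfies
$$\frac1h\sum_{t\in E}|u_t|^2\le CY_k^2\qquad\text{for all }E\subseteq I_k,\ |E|\le2h. \tag{6}$$
We bound the three parts of $\mathcal N(u)^2$.

*The squared norm.* Splitting $I_k$ into at most $2B$ sets of size at most $h$ gives $\|u\|^2/W\le C\sum_kY_k^2$.

*Pairs in different intervals.* For $t\in I_k$, let $r_t$ be its distance to the nearer endpoint of $I_k$. Then $\sum_{s\notin I_k}(h+|s-t|)^{-2}\le2/(h+r_t)$. Each value of $\lfloor r_t/h\rfloor$ is at most $B$ and occurs at most $2h$ times in $I_k$. By (6), these pairs contribute at most
$$C\sum_k\sum_{t\in I_k}\frac{|u_t|^2}{h+r_t}\le C\Lambda\sum_kY_k^2.$$

*Pairs in the same interval.* On $I_k$, the sequence $a$ is a constant plus a sum of step functions. By (3) and (6), the jumps have total size at most $CY_k$. A unit step has energy at most $2\sum_{r\le2W}r/(h+r)^2\le C\Lambda$ on $I_k$. The triangle inequality for $\mathcal E_{I_k}^{1/2}$ gives $\mathcal E_{I_k}(a)\le C\Lambda Y_k^2$, and therefore $\mathcal E_{I_k}(u)\le C\Lambda Y_k^2$.

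Thus $\mathcal N(u)^2\le C\Lambda\sum_kY_k^2$, and (5) completes the proof. ∎

### A.2 Proof of Proposition 3.2

Put $e_t=a_t-y_t$ and $w_t=\Phi_t(a_t)-y_t$. Since $q\le1/2$, we have $|y_{t+1}-y_t|\le2\nu_t$. For $s<t$ it follows that
$$|w_t|\le q|e_t|,\qquad |w_s-w_t|\le q|e_s-e_t|+4\sum_{r=s}^{t-1}\nu_r .$$
Use the second bound for pairs with $|s-t|\le W$, noting that the moving sum of $r$ consecutive terms of $\nu$ has norm at most $r\|\nu\|$. The remaining pairs contribute at most $8\|w\|^2/W$ to the energy. Hence
$$\mathcal N(w)\le3q\,\mathcal N(e)+8\sqrt W\|\nu\|. \tag{7}$$

Write $e=e'+e''$, where $e'$ solves (3) with input $w$ and $e'_0=e_0$. Then $e''_0=0$ and
$$e''_{t+1}=(\mathrm{Id}-h^{-1}D_t)e''_t+h^{-1}D_td_t-(y_{t+1}-y_t).$$
A product of $r$ consecutive matrices $\mathrm{Id}-h^{-1}D_t$ has norm at most $(1-1/h)^{\lfloor r/B\rfloor}$. These bounds sum to $W$ over $r\ge0$. By Young's inequality, $\|e''\|\le B\|d\|+2W\|\nu\|$.

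Every sequence satisfies $\mathcal N(x)\le3\|x\|/\sqrt h$. Theorem 3.1, inequality (7) and the choice of $q$ now give
$$\mathcal N(e)\le\tfrac12\mathcal N(e)+C\Lambda\big(|e_0|+\sqrt W\|\nu\|\big)+\frac3{\sqrt h}\big(B\|d\|+2W\|\nu\|\big).$$
The claim follows from $\|e\|\le\sqrt W\mathcal N(e)$ and $\Lambda\le C\sqrt B$. ∎

## B Additional Materials for Section 4

### B.1 Proof of Theorem 4.1

**Step 1. Each level tracks a contraction.** Write $a^0=z$. All the $a^j$ stay in $Z$. For $1\le j\le m+1$, let $y^j$ solve the VI on $Z$ with operator
$$y\mapsto\eta F(y)+\sum_{l=j}^m\pi_l(y-a^l).$$
In particular $y^{m+1}=z^*$. This operator is strongly monotone with modulus $\sigma_j=\eta\mu+\sum_{l\ge j}\pi_l$. For $j<m$, the definition of the weights gives $\pi_j\le q\sigma_j$. The same holds for $j=m$, since $\pi_m\le q^2/\kappa=q\eta\mu$.

For $1\le j\le m$, let $\Phi^j$ be the map $a^j\mapsto y^j$, with the later anchors held fixed. Also let
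$$\Phi^0(z)=\Pi_Z\Big[\sum_{l=1}^m\pi_la^l-\eta F(z)\Big].$$
By the sensitivity bound and $\eta L=q$, each $\Phi^j$ is a $q$-contraction and is $1$-Lipschitz in each anchor $a^l$ with $l>j$. Its fixed point is $y^{j+1}$, as substitution into the VI shows.

Put $e^j=a^j-y^{j+1}$. For $l\ge1$ we have $|y^l-y^{l+1}|\le q|e^l|$. Therefore, for $1\le j\le m$,
$$|z-y^j|\le\sum_{l<j}|e^l|,\qquad |z-a^j|\le2\sum_{l\le j}|e^l|. \tag{8}$$
Let $x_t=\sum_{j=0}^m|a_t^j-z^*|$, with $x_t=x_0$ for $t<0$. If all anchors equal $z^*$, then so do all the $y^j$. The sensitivity bound and telescoping therefore give
$$|e_t^j|\le x_t\le(m+1)\sum_{l=0}^m|e_t^l|. \tag{9}$$

**Step 2. Bound the interactions between levels.** Fix $t_0\ge0$ and $N\ge Bh_m$. Take all sequence norms over $\{t_0,\dots,t_0+N-1\}$, and set
$$E_j=\|e^j\|,\qquad S_j=\sum_{l\le j}E_l,\qquad X=\max_j\frac{E_j}{(8\Gamma)^j},\qquad \varrho^2=\sum_{s=t_0-B}^{t_0}x_s^2 .$$
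Then $S_j\le2(8\Gamma)^jX$. We apply Proposition 3.2 to level $j$ with $h=h_j$.

The map $\Phi^j$ changes only through later anchors, so we may take $\nu_t^j=\sum_{l>j}|z_t-a_t^l|/h_l$. By (8) and $Q\ge256\Gamma^2$,
$$\Gamma h_j\|\nu^j\|\le4\Gamma(8\Gamma)^jX\sum_{k\ge1}(8\Gamma/Q)^k\le\tfrac14(8\Gamma)^jX .$$
For $j\ge1$ the disturbance is $d^j=z-y^j$, and
$$\Gamma\|d^j\|\le\Gamma S_{j-1}\le\tfrac14(8\Gamma)^jX.$$

For $j=0$ the disturbance comes from delayed feedback; we set it to zero on inactive players. Summing over the possible delays gives
$$|d_t^0|^2\le\eta^2\sum_{r=1}^B|F(z_{t-r})-F(z_t)|^2\le B\Big(\sum_{r=1}^B|z_{t-r+1}-z_{t-r}|\Big)^2. \tag{10}$$
Also $|z_{t+1}-z_t|\le(2|e_t^0|+|d_t^0|)/Q$, and the $B$ increments before $t_0$ have norm at most $2\varrho$. Hence
$$\|d^0\|\le\Gamma\Big(\frac{2E_0+\|d^0\|}{Q}+2\varrho\Big),$$
which gives $\Gamma\|d^0\|\le X/4+4\Gamma^2\varrho$.

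Proposition 3.2 now yields
$$X\le\tfrac12X+\big(\Gamma Q^{(m+1)/2}+4\Gamma^2\big)\varrho .$$
The horizon is finite, so $X<\infty$ and we may rearrange. Using (9) and letting $N\to\infty$, we get
$$\sum_{t\ge t_0}x_t^2\le\Theta\sum_{s=t_0-B}^{t_0}x_s^2,\qquad \Theta=(2B)^{Cm}. \tag{11}$$

**Step 3. Deduce exponential decay.** We argue as in Datko (1972). Let $R(t)=\sum_{s\ge t}x_s^2$. By (11), $R(t+1)\le\Theta\,(R(t-B)-R(t+1))$ for $t\ge0$. Thus $R$ shrinks by a factor $\Theta/(1+\Theta)$ every $B+1$ rounds. Moreover,
$$R(0)\le\Theta(B+1)(m+1)^2|z_0-z^*|^2.$$
Since $|z_t-z^*|^2\le R(t)$, the claimed inequality holds for every $T\ge(2B)^{Cm}$, after enlarging $C$. Finally, $m\le C\Lambda\log(2\kappa\Lambda)$. ∎

### B.2 Proof of Corollary 4.2

Apply Theorem 4.1 to $F+\mu(\,\cdot-z_0)$. The regularizer is evaluated without delay, so (10) still holds. At the regularized equilibrium, the gap is at most $\mu D^2=\varepsilon/2$. The gap is $(G+LD)$-Lipschitz on $Z$, and the claim follows. ∎

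## C Additional Materials for Section 5

Fix a linear rule with time constant $T$. By rescaling, assume $L-\mu=1$, so that $1/\mu=\kappa-1$. The proof of Theorem 5.1 has three steps.

- Step 1: Synchronous games give positivity and decay properties of the step response (Lemma C.1).
- Step 2: Games between groups with shifted clocks give an instability criterion (Lemma C.2).
- Step 3: The criterion limits how quickly the step response can grow (Lemma C.3).

### C.1 The Step Response

Let $\gamma(\zeta)=\sum_{j\ge1}\gamma_j\zeta^j$, and define the formal series
$$K(\zeta)=\frac{\gamma(\zeta)}{1+\mu\gamma(\zeta)}=\sum_{j\ge1}b_j\zeta^j.$$
A player that starts at zero and receives feedback $\mu z_i+w$ plays $z_i^{(r)}=-\sum_{j=1}^rb_jw^{(r-j)}$. Put $H(r)=2+\sum_{j\le r}b_j$ for integers $r\ge0$, and extend $H$ by linear interpolation. Let $\widetilde H(x)=x^{-1}\int_0^xH$.

**Lemma C.1.** *We have $|b_j|\le2e^{-j/T}$ and $\widetilde H\ge0$. Moreover, $\widetilde H(x)\ge\kappa$ for $x\ge2T^2$.*

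*Proof.* Identify two scalar actions with $z\in\mathbb C$. Consider synchronous play on $F(z)=(\mu+\lambda)z+1$, where $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le1$. The generating function of the play is $-K/((1+\lambda K)(1-\zeta))$. Hence $K/(1+\lambda K)$ is analytic on $|\zeta|<e^{1/T}$.

Taking $\lambda=0$ shows that $K$ is analytic there and that $K(1)=1/\mu$. For the other $\lambda$, it follows that $1+\lambda K$ has no zero in this disc. If $\operatorname{Re}K\le-1$ at some point, the choice $\lambda=-1/K$ contradicts this. So $\operatorname{Re}(1+K)>0$ on the disc. Carathéodory's coefficient inequality for functions with positive real part gives $|b_j|\le2e^{-j/T}$.

Next,
$$S(n):=\sum_{r=0}^{n-1}(H(r)-1)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big(1+K(e^{i\omega})\big)\Big|\sum_{r=0}^{n-1}e^{ir\omega}\Big|^2d\omega\ge0.$$
For $0\le s\le1$, direct integration gives
$$\int_0^{n+s}(H-1)=\tfrac{(1-s)^2}2S(n)+\big(\tfrac12+s-s^2\big)S(n+1)+\tfrac{s^2}2S(n+2)-\tfrac12\ge-\tfrac12.$$
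Since $H\ge0$ on $[0,1]$, this proves $\widetilde H\ge0$.

Finally, $H(\infty)=\kappa+1$ and $\int_0^\infty|H-\kappa-1|\le\sum_jj|b_j|\le2T^2$. This proves the last claim. ∎

### C.2 An Instability Criterion

Fix a positive integer $P$ and put $\Omega=P/\pi$. A *rate profile* is a $P$-periodic sequence $\rho_t\in[1/B,1]$. For a probability distribution on rate profiles, define
$$\mathcal H(s,t)=\mathbb E\,H(\rho_s+\dots+\rho_{t-1}),\qquad s\le t.$$
Let $\mathcal K$ be a nonempty set of odd integers in $[1,P)$, and let $c_k\ne0$ be complex numbers for $k\in\mathcal K$. For $t\in\mathbb Z$, set
$$w_t=\operatorname{Re}\sum_{k\in\mathcal K}c_ke^{(1+ik)t/\Omega},\qquad y_t=\sum_{s\le t}\mathcal H(s,t)(w_s-w_{s-1}),$$
and define
$$\widehat y_k=\frac2P\sum_{t=1}^Py_te^{-(1+ik)t/\Omega}.$$

**Lemma C.2.** *It is impossible that $\operatorname{Re}(\overline{c_k}\,\widehat y_k)<0$ for all $k\in\mathcal K$.*

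*Proof.* Suppose all these inequalities hold. The function $H$ is bounded and continuous, and the series converge absolutely. By approximation, we may assume that the distribution is uniform on a finite list of rational profiles with a common denominator $N$.

*A group of players.* For each profile, let $\phi(0)=0$ and $\phi(t+1)-\phi(t)=\rho_t$. For each $\vartheta\in\{0,1/N,\dots,(N-1)/N\}$, create a player that is active in round $t$ exactly when
$$\lfloor\phi(t+1)+\vartheta\rfloor>\lfloor\phi(t)+\vartheta\rfloor.$$
This is a $B$-schedule. The number of activations in $[s,t)$ is $\phi(t)-\phi(s)$ rounded up or down, and its mean over $\vartheta$ is $\phi(t)-\phi(s)$. Thus the group's mean response at time $t$ to a unit step input at time $s$ is $2-\mathcal H(s,t)$. Its mean response to $w$ is $\bar z=2w-y$.

*The game.* Take $2P$ copies of this group, indexed by $\theta\in\{0,\dots,2P-1\}$, and delay the schedule of copy $\theta$ by $\theta$ rounds. Its mean response to $w_{\theta,t}=e^{\theta/\Omega}w_{t-\theta}$ is $\bar z_{\theta,t}=e^{\theta/\Omega}\bar z_{t-\theta}$. Both expressions are $2P$-periodic in $\theta$. Write $\mathbf w_t,\bar{\mathbf z}_t\in\mathbb R^{2P}$ for these vectors.

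Put $\lambda_k=c_k/(2c_k-\widehat y_k)$. By assumption $\operatorname{Re}(1/\lambda_k)>2$, so $\operatorname{Re}\lambda_k>0$ and $|\lambda_k|<1$. Let $A$ be the real circulant matrix with eigenvalue $\lambda_k$ on $(e^{-ik\theta/\Omega})_\theta$ for $k\in\mathcal K$, the conjugate eigenvalues on the conjugate vectors, and all other eigenvalues zero. Comparing Fourier coefficients in $\theta$ gives $\mathbf w_t=A\bar{\mathbf z}_t$ for every $t\in\mathbb Z$.

For $o\in\mathbb R^{2P}$, give each player $i$ in group $\theta$ the gradient
$$F_i(z)=\mu z_i+(A\bar{\mathbf z})_\theta+o_\theta,$$
where $\bar{\mathbf z}$ is the vector of group means. Actions are scalar, so these are gradients of quadratic losses. The groups have equal sizes and $A$ is normal, so (1) holds.

*The contradiction.* The group signals, with an external forcing $\mathbf f$, obey
$$\mathbf w_t=-A\sum_{s<t}\mathsf K(t,s)\mathbf w_s+\mathbf f_t.$$
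Here $\mathsf K(t,s)$ is diagonal, $\mathsf K(t+P,s+P)=\mathsf K(t,s)$, and $\mathsf K(t,s)$ has norm at most $2e^{-\lfloor(t-s)/B\rfloor/T}$.

A forcing that is zero before round $s$ and equal to $o$ from then on produces play in the above game, started at the origin in round $s$. This response is bounded, because the rule converges. By linearity and periodicity, the bound is uniform in $s$ and in unit vectors $o$. Subtracting consecutive step responses shows that all impulse responses are uniformly bounded.

We constructed a nonzero solution on $\mathbb Z$ with $\mathbf f=0$ and $|\mathbf w_t|=O(e^{t/\Omega})$. Its restriction to $t\ge-n$ is the response, from rest, to the forcing $\mathbf f_t=-A\sum_{s<-n}\mathsf K(t,s)\mathbf w_s$. This forcing satisfies $\sum_{t\ge-n}|\mathbf f_t|\to0$ as $n\to\infty$. Hence $\mathbf w\equiv0$, a contradiction. ∎

### C.3 Slow Growth of the Step Response

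Let $\beta=B^{1/4}$ and $\ell=\log\beta$. Define the probability density $\chi(u)=\frac8{3\ell}\sin^4(\pi u/\ell)$ on $[0,\ell]$, extended by zero. Put
$$\overline H(x)=\int H(xe^u)\chi(u)\,du,\qquad G(x)=\int\widetilde H(xe^u)\chi(u)\,du .$$

**Lemma C.3.** *There are absolute constants $C_0,B_0$ such that, for $B\ge B_0$ and $p=C_0/\ell^2$, we have $G(x)\le4\beta^2x^p$ for all $x\ge1$.*

*Proof.* We choose $C_0$ large, and then $B_0$ large enough that $p\le1/\ell\le1$. The constants $C,c$ and the implicit constants below do not depend on $C_0$.

Suppose the claim fails. The function $G$ is bounded and continuous. Since $|H(x)|\le2+2x$, we have $G(x)\le4\beta^2$ for $x\le\beta$. Therefore $G(x)/\max(1,x)^p$ attains its maximum at some $x_0>\beta$. With $M=G(x_0)>0$,
$$G(x)\le M\big(\max(1,x)/x_0\big)^p\qquad\text{for all }x>0. \tag{12}$$

**Step 1. Regularity near the scale $x_0$.** Since $H(xe^u)=(1+\partial_u)\widetilde H(xe^u)$, integration by parts gives
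$$(x\partial_x)^j\overline H(x)=(-1)^j\int\widetilde H(xe^u)\big(\chi^{(j)}-\chi^{(j+1)}\big)(u)\,du,\qquad j=0,1,2.$$
We have $|\chi^{(j)}|\le C\ell^{-1-j}$ for $j\le3$. Also $\chi(u-\ell/2)+\chi(u)+\chi(u+\ell/2)\ge c/\ell$ on $[0,\ell]$. Using $\widetilde H\ge0$, inequality (12) and $\beta^p\le e$, we get
$$|\overline H-G|+|x\overline H'|+|x^2\overline H''|\le\frac C\ell\sum_{j=-1}^1G(x\beta^{j/2})\le\frac{CM}\ell\Big(1+\frac x{x_0}\Big).$$

Choose $P=\lceil\pi Bx_0/\beta\rceil$. Then $\Omega\ge B$ and $x_0/\beta\le\Omega/B\le2x_0/\beta$. The function $\varphi(r)=\overline H(\Omega r/B)$ satisfies
$$|\varphi(r)|\le CM(1+r/\beta),\qquad |r\varphi'(r)|+|r^2\varphi''(r)|\le\frac{CM}\ell(1+r/\beta). \tag{13}$$
Let $\varphi_*=\sup_{0<r\le2\pi}\varphi(r)$. The preceding estimates give $\varphi(\beta)\ge M-CM/\ell$ and $\varphi_*\le M(4\pi/\beta)^p+CM/\ell$. For large $B$ we have $(4\pi/\beta)^p\le1-p\ell/4$. Thus
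$$\varphi(\beta)-\varphi_*\ge(C_0/4-C)\,M/\ell. \tag{14}$$

**Step 2. The clocks.** Let $\psi(\tau)=\tau+\beta\lfloor\tau/\pi\rfloor$ outside the intervals $(j\pi-1/\beta,j\pi)$, $j\in\mathbb Z$, and interpolate linearly across these intervals. The slope of $\psi$ is $1$ or $1+\beta^2$. Draw $u$ with density $\chi$, and set
$$\rho_t=\frac{e^u\Omega}B\Big(\psi\big(\tfrac{t+1}\Omega\big)-\psi\big(\tfrac t\Omega\big)\Big).$$
This sequence is $P$-periodic, and $1/B\le\rho_t\le\beta(1+\beta^2)/B\le1$. It is therefore a rate profile, and
$$\mathcal H(s,t)=\varphi\big(\psi(t/\Omega)-\psi(s/\Omega)\big).$$

**Step 3. The input.** Let $R=\beta^{1/3}$ and $\alpha=1-1/R$. Let $\mathcal K$ be the set of odd integers in $[1,R^2]$, and take $c_k=(1+2i)\alpha^k/k$. Then $w_t=U(t/\Omega)$, where
$$U(\sigma)=e^\sigma V(\sigma),\qquad V(\sigma)=\sum_{k\in\mathcal K}\frac{\alpha^k}k(\cos k\sigma-2\sin k\sigma).$$
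The following bounds come from the series, with Parseval's identity used for the last one:
$$|U'(\sigma)|\le CRe^\sigma,\quad c\ell\le U(0)\le C\ell,\quad |U(-\tfrac\pi2)|\le C,\quad\int_{-\infty}^0(1+|\sigma|)|U|\le C. \tag{15}$$

To control the variation of $U$, use the identity
$$\sum_{k\ge1\text{ odd}}\alpha^ke^{ik\sigma}=\frac{\alpha\big[(1-\alpha^2)\cos\sigma+i(1+\alpha^2)\sin\sigma\big]}{|1-\alpha^2e^{2i\sigma}|^2}.$$
Its imaginary part is nonpositive on $(-\pi,0)$. Its real part is dominated in absolute value by a Poisson kernel. Truncating at $R^2$ changes the sum by at most $Re^{-R}\le1$. So the negative part of $V'$ has integral at most $C$ on $(-\pi,0)$. Since $V(\sigma+\pi)=-V(\sigma)$, it follows that $\int_{-\pi}^0|V'|\le2V(0)+C$. Therefore
$$\int_{-\pi}^0\max(-U',0)\le C,\qquad\int_{-\infty}^0(1+|\sigma|)|U'|\le C\ell. \tag{16}$$

**Step 4. Passing to instantaneous bursts.** Fix $k\in\mathcal K$ and put $\xi=1+ik$. Write $\tau^+$ for $\tau$ rounded up to the grid $\Omega^{-1}\mathbb Z$. Then, exactly,
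$$\widehat y_k=\frac2\pi\int_0^\pi e^{-\xi\tau^+}\int_{-\infty}^{\tau^+}\varphi\big(\psi(\tau^+)-\psi(\sigma^+)\big)U'(\sigma)\,d\sigma\,d\tau .$$
Compare the inner kernel with the kernel equal to $\varphi(\tau-\sigma)$ for $0<\sigma<\tau$, to $\varphi(j\beta)$ for $-j\pi<\sigma<-(j-1)\pi$ with $j\ge1$, and to zero for $\sigma>\tau$.

By (13), both kernels are bounded by $CM(1+|\sigma|)$. Since $\Omega\ge\beta^4$, they differ by at most $CM(1+|\sigma|)/\beta$, unless $\tau$ or $\sigma$ lies within $2/\beta$ of $\pi\mathbb Z$, or $|\tau-\sigma|\le2/\beta$. This exceptional set has measure $O(1/\beta)$ under the weight $(1+|\sigma|)e^\sigma$. Also $|e^{-\xi\tau^+}-e^{-\xi\tau}|\le C/\beta$.

By (15), the total error is $O(MR/\beta)$. This is $O(M/k)$, because $R/\beta=R^{-2}$. Hence
$$\widehat y_k=\frac2\pi\int_0^\pi e^{-\xi\tau}\Big(\int_0^\tau\varphi(\tau-\sigma)U'(\sigma)\,d\sigma+\Psi\Big)d\tau+O(M/k),$$
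where
$$\Psi=\sum_{j\ge1}\varphi(j\beta)\big[U(-(j-1)\pi)-U(-j\pi)\big]=\varphi(\beta)U(0)+O(M).$$
The last estimate uses $|U(-j\pi)|=e^{-j\pi}U(0)$ and $|\varphi(j\beta)-\varphi(\beta)|\le CMj/\ell$.

Define the real function
$$\Delta(\tau)=\Psi-\int_{-\infty}^0\varphi(\tau-\sigma)U'(\sigma)\,d\sigma.$$
The expression in parentheses above is $\Delta(\tau)$ plus the full convolution $\int_{-\infty}^\tau\varphi(\tau-\sigma)U'(\sigma)\,d\sigma$. Odd harmonics are orthogonal on $(0,\pi)$, so
$$\widehat y_k=c_k\,\xi\int_0^\infty e^{-\xi r}\varphi(r)\,dr+\frac2\pi\int_0^\pi e^{-\xi\tau}\Delta(\tau)\,d\tau+O(M/k). \tag{17}$$

**Step 5. The size of $\Delta$.** For $0<\tau\le\pi$, we claim that
$$\int_{-\infty}^0\big(\varphi(\tau-\sigma)-\varphi_*\big)U'(\sigma)\,d\sigma\le CM.$$
On $(-\pi/2,0)$, the first factor lies in $[-CM,0]$, so (16) gives the bound. On $(-\infty,-\pi/2)$, integrate by parts and use (13) and (15). This proves the claim.

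Since $\int_{-\infty}^0U'=U(0)$, inequality (14) now gives
$$\Delta(\tau)\ge\big(\varphi(\beta)-\varphi_*\big)U(0)-CM\ge(cC_0-C)M,\qquad0<\tau\le\pi. \tag{18}$$
By (13) and (16), we also have $|\tau\Delta'|+|\tau^2\Delta''|\le CM(1+\tau)$ for all $\tau>0$.

**Step 6. The sign at every frequency.** Suppose a function $g$ satisfies $|\tau g'|+|\tau^2g''|\le CM(1+\tau)$ on $(0,\infty)$. Then, for $b\in\{\pi,\infty\}$,
$$\xi\int_0^be^{-\xi\tau}g(\tau)\,d\tau=g(1/k)-e^{-\xi b}g(b)+O(M),$$
where the boundary term at infinity is zero. To see this, on $(0,1/k)$ use $|g(\tau)-g(1/k)|\le CM\log\frac1{k\tau}$. On $(1/k,b)$ integrate by parts twice. The remainder there is at most
$$\frac1{|\xi|}\Big(|g'(1/k)|+e^{-b}|g'(b)|+\int_{1/k}^be^{-\tau}|g''|\Big)\le CM.$$

Apply this formula to $\varphi$ and $\Delta$ in (17). Since $|c_k|\le3/k$ and $e^{-\xi\pi}=-e^{-\pi}$,
$$\widehat y_k=\frac2\pi\cdot\frac{\Delta(1/k)+e^{-\pi}\Delta(\pi)}{1+ik}+O(M/k).$$
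The number $\overline{c_k}$ is a positive multiple of $1-2i$, and
$$\operatorname{Re}\frac{1-2i}{1+ik}=\frac{1-2k}{1+k^2}\le-\frac1{2k}.$$
By (18), a sufficiently large absolute $C_0$ makes $\operatorname{Re}(\overline{c_k}\,\widehat y_k)<0$ for every $k\in\mathcal K$. This contradicts Lemma C.2. ∎

### C.4 Proof of Theorem 5.1

Let $x=\max(1,2T^2)$. Lemma C.1 gives $G(x)\ge\kappa$, and Lemma C.3 gives $G(x)\le4\sqrt B\,x^p$. For $\kappa\ge B\ge256$ we have $4\sqrt B\le\kappa^{3/4}$. Therefore
$$2T^2\ge\kappa^{1/(4p)}=\kappa^{(\log B)^2/(64C_0)}.$$
After enlarging $B_0$ if necessary, this gives $T\ge\kappa^{c\log^2B}$.

For the matching upper bound, rule (4) is linear without constraints, and $(2\kappa\Lambda)^{C\Lambda^2}=\kappa^{O(\log^2B)}$ when $\kappa\ge B$. ∎
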